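# Leaf Orders of Random Cut Trees: The Exponent 3/4 in High-Dimensional Euclidean Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random cut tree can be maintained on a stream because deleting a leaf leaves a correctly distributed tree on the remaining points. We determine how short the path through the leaves can be for any random tree with this property. Consider sets of at most $n$ points in Euclidean $\mathbb R^d$, $d\ge2$, and allow the construction to depend on $n$ and $d$. The best worst-case ratio of expected path length to minimum spanning tree weight is $\min(d,\log n)^{1/4}(\log n)^{1/2}$, up to powers of $\log\log n$. This is also the optimal ratio for the randomized universal traveling salesman problem. For $d\ge\log n$ it equals $(\log n)^{3/4+o(1)}$. In $\ell_1^d$ with $d\ge n$ the answer is $\Theta(\log n)$, and the robust random cut tree attains it.

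## A. Theorem 1: Short Spanning Paths

List the leaves of a robust random cut tree (Guha et al., 2016), with the lower side of each cut first. By their deletion lemma, removing a point from this list gives a correctly distributed list for the smaller set. The list is therefore a spanning path that a stream can update by changing at most three edges. Their stretch bound grows with the dimension and the aspect ratio. We ask how well *any* structure with this deletion property can follow the geometry of high-dimensional data.

**Definition 1** *A consistent order on a normed space $X$ assigns a random linear order $\prec$ to each finite $S\subset X$, so that its restriction to any $S'\subset S$ has the distribution assigned to $S'$. A step is a pair of consecutive points, and $\mathrm{cost}(S)$ is the total length of the steps. Let*
$$\rho(X,n)=\inf_{\prec}\ \sup_{2\le|S|\le n}\frac{\mathbb E\,\mathrm{cost}(S)}{\mathrm{MST}(S)}.$$

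Throughout, $L=\log_2n$, $d_*=\min(d,L)$, and $c,C$ are positive absolute constants that may change from line to line.

**Theorem 1** *For all $d\ge2$ and $n\ge16$,*
$$c\,\frac{d_*^{1/4}L^{1/2}}{(\log L)^{3/4}}\ \le\ \rho(\ell_2^d,n)\ \le\ C\,d_*^{1/4}L^{1/2}(\log L)^{5/2}.$$

**Theorem 2** *In $\ell_1^d$, for every $d$, the leaf order of the robust random cut tree satisfies $\mathbb E\,\mathrm{cost}(S)\le40\ln|S|\cdot\mathrm{MST}(S)$. If $d\ge n\ge2$, then $\rho(\ell_1^d,n)\ge c\log n$.*

**Remark:** The lower bounds apply to the total edge length of every deletion-consistent binary tree, even if its internal nodes are repositioned after each update. Ordering the children by fair coins gives a consistent order whose cost is at most twice that length. The upper bounds concern sets chosen independently of the random order. We make no claim about running time.

**Remark:** Choosing one order for all inputs is the universal traveling salesman problem. In the plane, Platzman & Bartholdi (1989) obtained ratio $O(\log n)$, and Christodoulou & Sgouritsa (2017) obtained $O(\log N/\log\log N)$ on the $N\times N$ grid. For each fixed deterministic order of the square, Kravaris (2024) proved $\Omega(\sqrt{\log n/\log\log n})$, improving on Hajiaghayi et al. (2006).

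In unbounded dimension, deterministic orders have linear ratio (Erschler & Mitrofanov, 2023). Randomized tree embeddings give a ratio logarithmic in the size of the whole space (Schalekamp & Shmoys, 2008). The best earlier dimension-free bound we know is $\tilde O(\log n)$, which follows from the quadtree analysis of Chen et al. (2022). Theorem 1 lowers the exponent from $1$ to $3/4$ and shows that it cannot be lowered further.

**Remark:** Several ingredients come from earlier work.

- The ball partitions are those of Charikar et al. (1998) and Andoni & Indyk (2006).
- The closest precedent for our slabs is the grid order of Christodoulou & Sgouritsa (2017).
- Lemma 2 is an elementary relative of the flatness theorems of Jones (1990) and Schul (2007).
- Lemma 4 counts the backtracks used by Bertsimas & Grigni (1989), Hajiaghayi et al. (2006) and Kravaris (2024).
- Hypercontractivity is used as in lower bounds for hashing (Motwani et al., 2007).

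Since $1\le\rho\le n$, we may assume that $n$ is large. We use two standard facts without comment: adding points cannot decrease the cost, and $\mathrm{MST}(S)$ is at most twice the length of any connected network containing $S$.

**The construction.** If $d>CL$, first apply a Gaussian projection to dimension $O(L)$. With probability $1-1/n$ it changes all distances in $S$ by a factor of at most $2$ (Johnson & Lindenstrauss, 1984). Otherwise the ratio is still at most $n$. So assume $d\le CL$, and put
$$\lambda=\sqrt d,\qquad W=d^{1/4}\sqrt L,\qquad \theta=\lambda/W,\qquad m=\lceil10\log_2L\rceil.$$

Draw one standard Gaussian vector $g$ and let $u(x)=\langle g,x\rangle$. Independently for each $j\in\mathbb Z$, with $r_j=2^{-j}$, define two labels.

- The *slab label* is $s_j(x)=\lfloor Wu(x)/r_j+\xi_j\rfloor$, where $\xi_j$ is uniform in $[0,1]$.
- Centres arrive in $\mathbb R^d$ by a unit-rate space-time Poisson process. The *ball label* $b_j(x)$ is the arrival time of the first centre within distance $r_j$ of $x$.

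Order points lexicographically by $(\ldots,s_j,b_j,s_{j+1},b_{j+1},\ldots)$. Translating a ball of radius $r$ by a distance $s$ uncovers at most a fraction $C\lambda s/r$ of it. Hence
$$\Pr[x,y\text{ differ in a label of index}\le j]\le C(\lambda+W)|x-y|/r_j\le CW|x-y|/r_j.\tag{1}$$
So two distinct points almost surely have a first differing label, and the order is well defined. It is consistent because the labels do not depend on $S$. A *level-$j$ cell* is a class of points agreeing in all labels of index at most $j$. Each cell is an interval of the order and has diameter at most $2r_j$.

Informally, the slabs cut a straight line in the correct order, and the balls spoil a fraction $\theta$ of this at each of $L$ scales. Two strands that pass close to each other interleave $W$ times. Our parameters satisfy $\theta L=W$.

**The upper bound.** The event $|g|>L$ has probability below $1/n$ and contributes $O(1)$ to the ratio. All expectations in the upper bound are restricted to $|g|\le L$.

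**Lemma 1** *Let $t>0$ and $t'=L^3t$. Let $A$ be a tree of weight $w$ with edges of length at most $3t$, and put $V=\sum_{xy\in A}|u(x)-u(y)|$. Let $Q$ be a finite set containing the vertices of $A$, with every point within $t$ of a vertex. If $r_j\ge L^3t'$, the number $N_j(Q)$ of level-$j$ cells meeting $Q$ satisfies*
$$\mathbb E[N_j(Q)-1\mid g]\le C\frac{\lambda(w+t')+WV}{r_j},\qquad \mathbb E[N_j(Q)^2\mid g]\le C(1+w/t')^2.$$
*If only ball labels are used to form the cells, the term $WV$ can be dropped.*

Scale so that $\mathrm{MST}(S)=1$. Subdivide this tree into edges of length at most $1/n$ and add the new vertices to $S$, so that $|S|\le2n$. Choose nested nets $\mathcal N(s)\subset S$, one for each power of two $s$. The net $\mathcal N(s)$ is $s$-separated and has a point within $s$ of every point of $S$. Let $\mathrm{St}(s)$ be the least weight of a tree with vertices in $S$ that contains $\mathcal N(s)$. This is monotone in $s$ and at most $1$.

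Fix a power of two $a$ with $2^m/n\le a\le2^{-m}$. Put $t=2^{-m}a$ and $\Delta_a=\mathrm{St}(t)-\mathrm{St}(2^ma)$. Telescoping gives
$$\sum_a\Delta_a\le2m.\tag{2}$$

Let $T$ attain $\mathrm{St}(t)$. Its edges have length at most $3t$. Indeed, deleting an edge leaves net points in both components. Since $S$ is connected by edges of length at most $1/n\le t$, some two net points in different components are within $3t$.

Let $T_0$ be the smallest subtree containing $\mathcal N(2^ma)$. The rest of $T$ consists of *branches* rooted on $T_0$. Split $T_0$ into paths at the points of $\mathcal N(2^ma)$ and at vertices of degree at least three. If $T_0$ is a single vertex, regard it as one path. Cut each path, at vertices, into *pieces* of length in $[a,2a]$, except that the last may be shorter. Assign each branch to one piece containing its root, and let $T(P)$ be the piece $P$ with its assigned branches.

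A piece is *inner* if its path has at least four pieces on each side of it. The *zone* of an inner piece $P$ consists of $P$ and three pieces on each side. Let $A(P)$ be the zone with all branches rooted on it, and define
$$e(P)=\frac{\text{weight of }A(P)-\text{distance between the ends of the zone}}{a}.$$
An inner piece is *crowded* if one of its vertices is within $a$ of a vertex of $T_0$ outside its zone. A piece is *good* if it is inner, is not crowded, and has $e(P)\le1/100$. Otherwise it is *bad*.

**Lemma 2** *We have $\sum_{P\text{ inner}}e(P)\le C\Delta_a/a$. There are at most $C(\Delta_a+2^{-m})/a$ bad pieces, and their trees $T(P)$ have total weight at most $C(\Delta_a+2^{-m})$.*

Call a step an *$a$-step* if its length is in $(a/4,a/2]$. For $p\in S$, let $\hat p$ be a nearest point of $\mathcal N(t)$.

**Lemma 3** *For a good piece $P$, let $J(P)$ count the $a$-steps from $p$ to $q$ with $\hat p\in T(P)$ and $\hat q\in T(P')$ for some good $P'$. Then*
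$$\mathbb E\,J(P)\le C\big(m\theta+m^{3/2}e(P)/\theta\big).$$

**Proof of the upper bound in Theorem 1:** Every $a$-step joins different cells of the level with $r_j=a/16$. Applying (1) to the edges of the spanning tree shows that the $a$-steps have expected total length at most $CW$, for any power of two $a$. Steps shorter than $1/n$ cost at most $2$ in total, and no step is longer than $1$. So scales outside $[2^m/n,2^{-m}]$ contribute $O(mW)$.

Fix $a$ inside this range. Each cell is entered once and left once. Apply Lemma 1 to each bad $T(P)$, using $\mathbb EV\le w$. By Lemma 2, the $a$-steps with $\hat p$ or $\hat q$ in such a tree have expected total length at most $CW(\Delta_a+2^{-m})$.

There are at most $1/a$ good pieces. By Lemmas 2 and 3, the remaining $a$-steps cost at most $C(m\theta+m^{3/2}\Delta_a/\theta)$. Summing over at most $L$ scales and using (2),
$$\mathbb E\,\mathrm{cost}(S)\le C\big(mW+m\theta L+m^{5/2}/\theta\big)\le Cm^{5/2}W.\qquad\square$$

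**The lower bound.** Suppose a consistent order has ratio at most $R$ on sets of at most $n$ points. We may assume $1\le R\le L$.

We first make the order invariant under isometries. Restrict it to a fine cubic lattice. The distributions on orders of the lattice with ratio at most $R$ form a compact convex set. By the Markov–Kakutani fixed point theorem, one of them is invariant under lattice translations. Apply a uniformly random orthogonal map and a uniform shift modulo the lattice. Compare points by their nearest lattice points, breaking ties with independent uniform labels.

The resulting order is measurable and invariant under isometries. Rounding adds an error to the cost bound that tends to zero with the mesh, uniformly over $|S|\le n$. We take the mesh small enough to absorb this error in our constants.

The next lemma is deterministic and holds in any norm. Let $\pi:S\to\mathbb R$ be $1$-Lipschitz, with an image point in each dyadic unit interval of $[0,2^{k_0})$. A dyadic subinterval of length $2^k$, $0\le k\le k_0$, has *height* $k$. Write $I^-,I^+$ for the neighbours of $I$ at the same height, and $\mu(I)$ for the first point of $\pi^{-1}(I)$. Call $I$ *turning* if it is an end interval or if $\mu(I^-),\mu(I),\mu(I^+)$ is not monotone.

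**Lemma 4** *The total length of the turning intervals of all heights is at most $4\,\mathrm{cost}(S)+10\cdot2^{k_0}$.*

A cheap order need not be nearly monotone along lines, since it could visit two interleaved dense sets one after the other. We remove this difficulty by replacing each point with the first point of a small random set.

**Lemma 5** *Let $\varepsilon=CR\log L/L$. In a suitable unit of length there are independent random finite sets $Y(x)$, $x\in\mathbb R^d$, such that $Y(x)-x$ has a fixed orthogonally invariant distribution and the following hold.*

*(i) $Y(x)$ lies within $2L^{-20}$ of $x$, $\ \mathbb E|Y(x)|\le n^{1/3}$, and $\mathbb E\,\mathrm{MST}(Y(x)\cup\{x\})\le CL^{-19}$.*

*(ii) Let $F(x)$ be the first point of $Y(x)$. Let $\mathcal X$ be a finite collinear set with all pairwise distances in $[L^{-10},L^{10}]$. The expected number of points that must be removed from $\mathcal X$ to make $F$ monotone along the rest is at most $\varepsilon|\mathcal X|$.*

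Consider an integer $K\ge1$ and random vectors $x,h,v$, independent of the order and of the sets $Y$. Call them a *$K$-ladder* if:

(a) The Gram matrices of $(v,2Kh)$ and $(2Kh,v)$ have the same distribution, and $v,h$ are almost surely linearly independent.

(b) For each integer $|i|\le2K$, we have $|v+ih|\in[L^{-9},L^9]$ with probability at least $1-\varepsilon$.

(c) With probability at least $3/4$, none of the points $F(x\pm(v+2kh))$, $|k|\le K$, lies between $F(x)$ and $F(x+h)$ in the order.

**Lemma 6** *If a $K$-ladder exists, then $K\varepsilon\ge c$.*

**Lemma 7** *Suppose $\varepsilon$ is below a sufficiently small constant.*

*(i) A $K$-ladder exists with $K\le CR$.*

*(ii) If $d_*\ge C\log L$, one exists with $K\le1+CR\sqrt{\log L/d_*}$.*

**Proof of the lower bound in Theorem 1:** If $\varepsilon\ge c$, then $R\ge cL/\log L$, which suffices. Otherwise combine Lemmas 6 and 7. When $d_*\ge C\log L$, part (ii) gives $R^2\ge cL\sqrt{d_*}/(\log L)^{3/2}$. For smaller $d_*$, part (i) gives $R^2\ge cL/\log L$, which implies the same bound. □

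## B. Omitted Proofs

We use the Mecke formula: for a Poisson process $\Pi$ of intensity $\nu$ and $f\ge0$,
$$\mathbb E\sum_{z\in\Pi}f(z,\Pi)=\int\mathbb Ef(z,\Pi\cup\{z\})\,d\nu(z).$$

### B.1. Proof of Lemma 1

**Proof:** First suppose $w\le3t'$. Fix $i\le j$ and write $r=r_i$. Let $U$ and $I$ be the union and intersection of the radius-$r$ balls about the vertices of $A$. Adding vertices along the tree one at a time shows that both volumes are within a factor $1\pm C\lambda w/r$ of the volume of one ball.

All these balls contain the ball of radius $r/2$ about a fixed vertex $x_0$. Let $U'$ be the dilate of $U$ about $x_0$ by $1+2t/r$, and $I'$ the dilate of $I$ by $1-2t/r$. By convexity of the balls, $U'$ contains the $t$-neighbourhood of $U$, and $I$ contains the $t$-neighbourhood of $I'$.

Only centres in $U'$ can label a point of $Q$, and the first centre in $I'$ labels all remaining points. So the number of values of $b_i$ on $Q$ is at most a geometric variable with mean
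$$\mathrm{vol}(U')/\mathrm{vol}(I')\le1+C(\lambda w+dt)/r.$$
The label $s_i$ takes at most two values on $Q$, and takes two with probability at most $W(V+2Lt)/r$.

Given $g$, these counts are independent, and $N_j(Q)$ is at most their product over $i\le j$. The amounts by which their means exceed $1$ sum to at most
$$C(\lambda w+WV+L^2t)/r_j\le C/L.$$
The same holds for their second moments. This proves the lemma for $w\le3t'$.

A heavier tree can be split into edge-disjoint subtrees of weight in $[t',3t']$. Arrange them so that each shares a vertex with an earlier one, and divide $Q$ among them, giving each subtree its own vertices. Then $N_j-1$ is subadditive over the parts. Linearity of expectation and Minkowski's inequality finish the proof. □

### B.2. Proof of Lemma 2

**Proof:** Every tree on points of $S$ that contains $\mathcal N(2^ma)$ has weight at least $\mathrm{weight}(T)-\Delta_a$. So the branches have total weight at most $\Delta_a$, and no modification of $T_0$ into such a tree can save more than $\Delta_a$.

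The zones fall into seven classes, each consisting of edge-disjoint zones. Replacing all zones of one class by their chords is such a modification. Each branch is rooted on at most eight zones. Hence $a\sum e(P)\le15\Delta_a$, which also bounds the number of pieces with $e(P)>1/100$.

The set $S$ has a closed tour of length at most $2$, so $|\mathcal N(2^ma)|\le2/(2^ma)$. There are at most twice that many paths, and each has at most eight pieces that are not inner.

It remains to count crowded pieces. For each one, fix a link $pq$ of length at most $a$, with $p$ in the piece and $q\in T_0$ outside its zone. Select each crowded piece independently with probability $1/44$. Keep a selected piece if no other selected zone meets its zone or contains its vertex $q$. At most $14+8$ pieces can interfere, so some outcome keeps a fraction $1/88$ of the crowded pieces.

Process the kept pieces one at a time. Adding $pq$ creates a cycle. Interior vertices of the zone had degree two, so the cycle contains the subpath from $p$ to one end of the zone. This subpath has length at least $3a$. Delete its edges and interior vertices.

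The result is a tree that is lighter by at least $2a$. It still contains $\mathcal N(2^ma)$, the other unprocessed kept zones and their link endpoints. So at most $\Delta_a/(2a)$ pieces were kept.

This bounds the number of bad pieces. Each has length at most $2a$, and their branches add at most $\Delta_a$ in total. □

### B.3. Proof of Lemma 3

**Proof:** Let $Q$ consist of the points of $S$ within $t$ of a vertex of $A(P)$. Consider a counted step from $p$ to $q$. Let $p^\circ,q^\circ$ be the vertices of $T_0$ nearest to $\hat p,\hat q$ along $T$. Both pieces are good, so
$$a/5\le|p^\circ-q^\circ|\le a.$$
As $P$ is not crowded, $q^\circ$ lies in its zone. Thus $p,q\in Q$.

Parametrize the zone by arc length as $\gamma:[0,\ell]\to\mathbb R^d$, where $7a\le\ell\le14a$. Put $\bar v=(\gamma(\ell)-\gamma(0))/\ell$ and
$$\sigma=|u(\bar v)|,\qquad \omega=\frac1a\Big(\int_0^\ell|u(\gamma'(s)-\bar v)|\,ds+\sum_{xy}|u(x)-u(y)|\Big),$$
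where the sum is over the branch edges of $A(P)$. In Lemma 1, the tree $A(P)$ has $w\le15a$ and $V\le(14\sigma+\omega)a$. Since $1/2\le|\bar v|\le1$, the variable $\sigma$ has a bounded density.

We set aside two exceptional events. First, Cauchy–Schwarz gives
$$\int_0^\ell|\gamma'-\bar v|\le\ell\sqrt{1-|\bar v|^2}\le Ca\sqrt{e(P)}.$$
So $\omega$ is a sum of absolute values of Gaussians whose standard deviations total at most $C\sqrt{e(P)}$. With $\beta=C\sqrt{m\,e(P)}$, the event $\omega>\beta$ has probability at most $8^{-m}$.

Second, let $r=r_{j_*}$ be the largest power of two not exceeding $c_1\lambda a/\sqrt m$, for a small constant $c_1$. Fix net points $x,y\in A(P)$ at distance at least $a/5$. Suppose points within $t$ of $x$ and $y$ share the label $b_{j_*}$. Then some centre lies within $r+t$ of both, and no earlier centre lies within $r-t$ of $x$. By the Mecke formula, this has probability at most
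$$\frac{\mathrm{vol}\big(B(x,r+t)\cap B(y,r+t)\big)}{\mathrm{vol}\,B(x,r-t)}\le C\exp\Big(-\frac{d|x-y|^2}{8(r+t)^2}\Big).$$
Here we used that the intersection, if nonempty, lies in a ball of squared radius $(r+t)^2-|x-y|^2/4$. There are at most $C4^m$ such pairs. For small $c_1$, the probability of any such collision is at most $8^{-m}$.

Always $J(P)\le N_j(Q)$ for $r_j=a/16$, so $\mathbb EJ(P)^2\le C4^m$. By Cauchy–Schwarz, the exceptional events contribute at most $C2^{-m/2}\le C\theta$ to $\mathbb EJ(P)$. Outside them, put $\sigma_0=100(\theta+\beta)$ and consider two cases.

(a) Suppose $\sigma\le\sigma_0$, which has probability at most $C\sigma_0$. Each counted step leaves a different level-$j_*$ cell. By Lemma 1,
$$\mathbb E[N_{j_*}(Q)\mid g]\le C\sqrt m\,\sigma_0/\theta.$$
This case contributes at most $C\sqrt m\,\sigma_0^2/\theta\le C(\sqrt m\,\theta+m^{3/2}e(P)/\theta)$.

(b) Suppose $\sigma>\sigma_0$. Let $i$ be the first level with $r_i/W\le\sigma a/20$. Then $i$ depends only on $g$, and $r_i>W\sigma a/40$.

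For a counted step, take a vertex $z\in S$ of the zone within $3t$ of the arc-length midpoint of $p^\circ$ and $q^\circ$. Then $u(z)$ lies between $u(p)$ and $u(q)$, and differs from each by at least
$$\sigma a/11-\omega a-Lt\ge\sigma a/20.$$
So $s_i$ is strictly monotone on $p,z,q$.

Let $X+1$ be the number of distinct sequences $(b_k)_{k\le i}$ on $Q$. If $X=0$, the points $p,z,q$ are ordered by $u$, which is impossible because $p,q$ are consecutive. Hence $J(P)=0$ unless $X\ge1$.

Each counted step leaves a different level-$i$ cell. Therefore $J(P)\le2XX'$, where $X'$ is the number of distinct sequences $(s_k)_{k\le i}$ on $Q$. The range of $u$ on $Q$ has length at most $15\sigma a$, so
$$\mathbb E[X'\mid g]\le1+\sum_{k\le i}15W\sigma a/r_k\le C.$$
Lemma 1 gives $\mathbb E[X\mid g]\le C\lambda a/r_i\le C\theta/\sigma$. The two variables are independent given $g$. Integrating over $\sigma>\theta$, this case contributes at most $C\theta\log(2/\theta)\le Cm\theta$. □

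### B.4. Proof of Lemma 4

**Proof:** Call $I$ a *valley* if $\mu(I)$ precedes both $\mu(I^-)$ and $\mu(I^+)$. The predecessor of $\mu(I)$, if there is one, then projects outside $I^-\cup I\cup I^+$. So the step into $\mu(I)$ has length at least $|I|$.

A point equals $\mu(I)$ for at most one $I$ of each height. Summing geometric series, the valleys have total length at most $2\,\mathrm{cost}(S)+2\cdot2^{k_0}$, where the last term covers the first point of $S$. At each height, the number of turning intervals is at most twice the number of valleys plus three. □

### B.5. Proof of Lemma 5

**Proof:** A *hair at $x$* is a segment of prescribed length, with uniformly random direction, containing $x$ at a uniformly random position. For a segment $I$ of length $2^k$, define a random set $Z(I)$ recursively, with all choices independent:

- Include the midpoints of the $2^k$ unit subsegments of $I$.
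- For each $0\le i<k$, attach hairs $J$ of length $2^i$ at the points of a Poisson process of intensity $L^{-2}2^{-i}$ on $I$, and include each $Z(J)$.

Induction gives $\mathbb E|Z(I)|=2^k(1+L^{-2})^k\le3\cdot2^k$ for $k\le L$. The segments form a connected network of total length $|Z(I)|$. For a hair $J$ of length $2^i$, the set $Z(J)$ lies within $2^{i+1}$ of its attachment point.

Let $k_0=\lfloor L/4\rfloor$. Take a *trunk* of length $2^{k_0}$ in a uniformly random direction, and let $S=Z(\text{trunk})$. Apply Lemma 4 with $\pi$ the orthogonal projection onto the line of the trunk. Let $\varepsilon_k$ be the expected fraction of turning intervals at height $k$. Then
$$\sum_k\varepsilon_k\le CR+(k_0+1)\Pr[|S|>n]\le CR.$$
Hence there are heights $k_1$ and $k_2=k_1+\lceil30\log_2L\rceil\le k_0$ with
$$\sum_{k=k_1}^{k_2}\varepsilon_k\le CR\log L/L.\tag{3}$$

Put $\delta=2^{k_1}$. Let $Y(x)$ be the union of the sets $Z(J)$ over $\lceil L\rceil$ independent hairs $J$ of length $\delta$ at $x$. Taking $L^{20}\delta$ as the unit of length gives (i). We keep the original unit for the rest of this proof.

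For (ii), invariance lets us place $\mathcal X$ along the line of the trunk, with its leftmost point uniform on the trunk. The sets $Y$ are drawn afresh. Each point of $\mathcal X$ falls off the trunk with probability at most $2^{k_2-k_0}\le\varepsilon_{k_2}$, and we remove it if so. On the trunk its distribution is dominated by the uniform one. It therefore suffices to bound the probability of the removals below for a uniform point $y$.

Write $I_k$ for the height-$k$ interval containing $y$, and put $J=I_{k_1}$. The midpoints in $J$, together with the hairs shorter than $\delta$ attached in $J$, form a copy $Z(J)\subset S$. Remove $y$ in any of the following cases.

(a) For some $k\in[k_1,k_2]$, a turning interval lies within ten intervals of $I_k$. By (3), this has probability at most $CR\log L/L$.

(b) A point of $S\setminus Z(J)$ projects into $J$. For each hair length $2^i$, the attachment points that could cause this lie in a set of length at most $5\cdot2^i$. So the probability is at most $5/L$.

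(c) The first point of $Z(J)$ precedes $F(y)$. Seen from $y$, the segment $J$ is itself a hair of length $\delta$. By translation invariance and exchangeability, the probability is at most $1/L$.

(d) $F(y)$ precedes every point of $Z(J')$, for all hairs $J'$ of length $\delta$ attached to the trunk in $I_{k_3}$, where $k_3=k_1+\lceil5\log_2L\rceil$. The number $M$ of these hairs is Poisson with mean at least $L^3$. Given $I_{k_3}$ and $M$, each hair of $Y(y)$ is exchangeable with them. So the probability is at most $\lceil L\rceil\,\mathbb E[1/(M+1)]\le2/L^2$.

These probabilities total at most $\varepsilon$.

All remaining points lie in equal or adjacent intervals of height $k_2$. By (a), $\mu$ is monotone there, say increasing from left to right. Fix a remaining point $y$. The value of $\mu$ on an interval is the earlier of its values on the two halves. So (a) and downward induction show that $\mu$ is increasing near $I_k$ for every $k\in[k_1,k_2]$, and that $\mu(I_{k-1}^+)\preceq\mu(I_k^+)$ for $k>k_1$.

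Excluding (b) and (c) gives $F(y)\prec\mu(J)\prec\mu(J^+)$. Excluding (d) gives a point of $S$ that precedes $F(y)$ and projects within $2\delta$ of $I_{k_3}$. Together,
$$\mu(I_k^-)\prec F(y)\prec\mu(I_k^+)\qquad(k_3\le k\le k_2).\tag{4}$$

Let $y'$ be a remaining point to the right of $y$, and choose $k$ with $2^k\le|y-y'|/4<2^{k+1}$. Then $k_3\le k\le k_2$, and the height-$k$ intervals of $y,y'$ are between four and eight places apart. As $\mu$ increases over this range, (4) gives $F(y)\prec F(y')$. □

### B.6. Proof of Lemma 6

**Proof:** Put $y_k=x+v+2kh$ and $y'_k=x-v-2kh$. Then $x$ is the midpoint of $y_k,y'_k$, and $x+h$ is the midpoint of $y'_k,y_{k+1}$. By Lemma 5 and condition (b), $F$ fails to be monotone on any one of these $4K+1$ triples with probability at most $4\varepsilon$.

Let $\chi(y)=\pm1$ record whether $F(y)$ follows or precedes $F(x)$. On the event in condition (c), comparison with $F(x+h)$ gives the same signs. If all the triples are also monotone, then $\chi(y_k)=-\chi(y'_k)=\chi(y_{k+1})$ for $-K\le k<K$. So
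$$\Pr[\chi(y_K)=\chi(y_{-K})]\ge3/4-4(4K+1)\varepsilon.$$

Exchanging $v$ and $2Kh$ fixes $y_K$ and sends $y_{-K}$ to $y'_{-K}$. By condition (a) and invariance, the events $\chi(y_K)=\chi(y_{-K})$ and $\chi(y_K)=\chi(y'_{-K})$ are equally likely. They occur together with probability at most $4\varepsilon$, so each has probability at most $1/2+2\varepsilon$. Comparing the two bounds gives $(16K+6)\varepsilon\ge1/4$. □

### B.7. Proof of Lemma 7

**Proof:** For (i), let $e_1,e_2$ be orthonormal, $h=e_1/(2K)$ and $v=e_2$. Take a middle row of points $x_i=ih$, $0\le i\le2K$, and two outer rows $\pm v+ih$, $|i|\le4K$. Let $S$ be the union of their sets $Y$. For $K=\lceil CR\rceil$, Lemma 5 gives $\mathbb E\,\mathrm{MST}(S)=O(1)$ and $\Pr[|S|>n]=o(1)$.

Remove the fewest middle points needed to make $F$ monotone on the rest. For the surviving pairs $(x_i,x_{i+1})$, the order intervals between $F(x_i)$ and $F(x_{i+1})$ are disjoint. Each interval containing an $F$-point of an outer row contributes at least $1$ to $\mathrm{cost}(S)$.

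Averaged over $i$, the probability that an outer $F$-point lies between $F(x_i)$ and $F(x_{i+1})$ is therefore $O(\varepsilon+R/K)+o(1)\le1/4$. Some $x=x_i$ gives a ladder.

For (ii), put $H=\lceil CR\rceil$ and $M=2^{\lfloor cd_*\rfloor}\le n^{1/4}$. Take $M$ rows
$$x_{k,i}=X_k+(i/H)X'_k,\qquad 1\le k\le M,\quad0\le i\le H,$$
where the $X_k,X'_k$ are independent $N(0,I/d)$ vectors. Let $S$ be the union of the sets $Y(x_{k,i})$. Joining each row to the origin shows that $\mathbb E\,\mathrm{MST}(S)=O(M)$.

Two given points of different rows are within $1/2$ with probability $e^{-\Omega(d)}$. Choose the constant in $M$ small, and use $d_*\ge C\log L$. Then, with probability $1-o(1)$, we have $|S|\le n$ and all $F$-points of different rows are at least $1/4$ apart.

Sort all the $F$-points, and call a maximal run from one row a *block*. On the event above there are at most $1+4\,\mathrm{cost}(S)$ blocks. So the first row has $O(R)$ blocks in expectation on that event.

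Remove the fewest points from the first row that make $F$ monotone on it. Among the surviving points, those in any one block are consecutive. Lemma 5 applies except with probability $o(1)$ over $X'_1$. Hence, averaged over $i$, the probability that $F(x_{1,i})$ and $F(x_{1,i+1})$ lie in different blocks is
$$O(\varepsilon+R/H)+o(1)\le1/8.$$
Fix an $i$ for which this probability is at most $1/8$.

Let $x=x_{1,i}$ and $h=X'_1/H$. For a large constant $C_2$, put $K=\lceil C_2H\sqrt{\log L/d_*}\rceil$ and $D=2K/H$. The assumption on $d_*$ ensures $D\le1$. Draw $v\sim N(0,D^2I/d)$ independently. Then $v$ and $2Kh$ are independent and identically distributed, which gives condition (a). Gaussian tail and small-ball bounds give condition (b).

For condition (c), fix one of the points $y=x\pm(v+2kh)$. Suppose $F(x)$ and $F(x+h)$ share a block and $F(y)$ lies between them. Then the following event holds:
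$$\mathcal E_y:\quad\text{none of }F(x_{2,i}),\ldots,F(x_{M,i})\text{ lies between }F(x)\text{ and }F(y).$$

Condition on the lattice and its order. The points listed in $\mathcal E_y$ are independent copies of $F(x)$, and are independent of $F(x)$ and $F(y)$. Let $U_x,U_y$ be the quantiles of $F(x),F(y)$ in this common distribution. The tie-breaking labels make $U_x$ uniform. With $M'=\lfloor\sqrt M\rfloor$,
$$\Pr[\mathcal E_y]\le\Pr[|U_x-U_y|\le1/M']+e^{-(M-1)/M'}.\tag{5}$$

The coordinate pairs of $(x,y)$ are independent centred Gaussian pairs with a common correlation $\kappa>0$. Each coordinate of $y$ has variance at most $6/d$, of which $D^2/d$ comes from $v$. So $\kappa^2\le1-D^2/6$. Gaussian hypercontractivity (Nelson, 1973) states that for such a pair and nonnegative $f,\tilde f$,
$$\mathbb E\,f(x)\tilde f(y)\le\|f(x)\|_{1+\kappa}\,\|\tilde f(y)\|_{1+\kappa}.$$

Divide $[0,1]$ into $M'$ equal intervals. Let $f_s(x)$ be the probability, given $x$, that $U_x$ lies in interval $s$. Let $\tilde f_s(y)$ be the probability, given $y$, that $U_y$ lies in interval $s$ or a neighbour. These functions take values in $[0,1]$, with $\mathbb Ef_s=1/M'$ and $\sum_s\mathbb E\tilde f_s\le3$. Given $x,y$, the two quantiles are independent. By concavity, the first term of (5) is at most
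$$\sum_s\big(\mathbb Ef_s\,\mathbb E\tilde f_s\big)^{1/(1+\kappa)}\le3(M')^{-(1-\kappa)/(1+\kappa)}\le3e^{-cD^2d_*}.$$

For large $C_2$, this gives $\Pr[\mathcal E_y]\le L^{-2}$. There are $O(L)$ choices of $y$, so the event in condition (c) fails with probability at most $1/8+o(1)$. □

## C. $\ell_1$ and $\ell_2$

The robust random cut tree was designed for $\ell_1$. Theorem 2 says that, in this norm and in high dimension, its leaf order is already optimal up to a constant. The upper bound sharpens the argument of Chen et al. (2022), who weight edges by average distances within cells. Telescoping of a similar kind across scales appears in Kyng et al. (2025).

**Proof of Theorem 2:** The tree cuts a set by a uniformly chosen axis-parallel hyperplane meeting its bounding box, and then recurses. Let each node wait an exponential time whose rate is the sum of its side lengths, as in the Mondrian process (Roy & Teh, 2008).

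For fixed $x\in S$, the cells containing $x$ can then be generated as follows. Axis-parallel hyperplanes arrive by a unit-rate Poisson process, and each removes the points it separates from $x$. Let $S_k(x)$ be the cell at time $2^k$, $k\in\mathbb Z$. Let $D_k(x)$ be the average of $\|x-z\|_1$ over $z\in S_k(x)$. By Jensen's inequality,
$$2^{k-1}D_k(x)\le\ln\frac{|S_{k-1}(x)|}{|S_k(x)|}+\ln\Big(\frac1{|S_{k-1}(x)|}\sum_{z\in S_k(x)}e^{2^{k-1}\|x-z\|_1}\Big).$$
Given $S_{k-1}(x)$, the expression in parentheses has mean $1$, so its expected logarithm is at most $0$. Telescoping gives
$$\sum_k2^k\,\mathbb ED_k(x)\le2\ln|S|.\tag{6}$$

Join the centroid of each cell at time $2^k$ to the centroid of the cell containing it at time $2^{k-1}$. The leaf order is a depth-first order of this tree, so its cost is at most twice the length of the tree. Every cell other than $S$ contains exactly one endpoint of some minimum spanning tree edge. Summing over both orientations $(x,y)$ of these edges,
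$$\mathrm{cost}(S)\le2\sum_{(x,y)}\sum_k\mathbf 1[y\notin S_k(x)]\big(D_k(x)+D_{k-1}(x)\big).$$

Bound the indicator by the number of hyperplanes separating $x,y$ that arrive by time $2^k$, and apply the Mecke formula. Let $D^\eta_k$ denote $D_k$ for the part of $S$ on the same side of the hyperplane $\eta$ as $x$. The $k$th term has expectation at most
$$\int2^k\,\mathbb E\big[D^\eta_k(x)+D^\eta_{k-1}(x)+D_{k-1}(x)\big]\,d\eta,$$
where the separating hyperplanes have total measure $\|x-y\|_1$. By (6), the sum over $k$ is at most $10\ln|S|\cdot\|x-y\|_1$. This proves the upper bound.

For the lower bound, restrict a consistent order to $\{0,1\}^d$ and compose it with a uniformly random isometry of the cube. Let $k_0=\lfloor L\rfloor$. Let $S$ be a geodesic path with $2^{k_0}$ vertices, and let $\pi$ be the position along it.

Three consecutive groups of $2^k$ vertices extend to a cycle of six such groups, obtained by flipping $3\cdot2^k$ coordinates twice in the same sequence. All triples of consecutive groups on this cycle are equivalent under isometries of the cube. One of the six groups contains the first point of the cycle. So each dyadic interval other than an end interval is turning with probability at least $1/6$. Lemma 4 gives
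$$4\,\mathbb E\,\mathrm{cost}(S)\ge(k_0/6-10)2^{k_0},$$
while $\mathrm{MST}(S)<2^{k_0}$. □

The two norms differ because a closed cycle in $\ell_1$ can be locally geodesic, which forces reversals at every scale at no cost in length. A Euclidean line can be swept monotonically. There the reversals are forced by the need to keep many distant strands from interleaving, and this gives the exponent $3/4$.

Three questions are left open: the correct power of $\log\log n$ in Theorem 1, the exponent for $\ell_p$ with $1<p<2$, and whether an order as good as ours can be maintained in time polynomial in $d$ and $\log n$ per update.
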